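# BOUNDED DEGREE FOR ACE-TYPE METHODS UNDER NORMALITY

Claude

*Autonomous unpublished manuscript*

An ACE-type method transforms each of $M$ variables so as to minimize a continuous function of the resulting correlation matrix. Koyak (1990) asked whether linear transformations are optimal for a given method when the data are normal. They need not be, but we show that polynomials of bounded degree always suffice. For jointly normal variables, take $L$ linear functionals of the transformed covariance matrix, some combination of which is positive definite. Their values can be reproduced exactly, without increasing one further functional, by polynomials of degree at most $\lceil L/2\rceil$. This bound is best possible for every $L$. For nonsingular normal data, every ACE-type problem therefore has an optimal transformation of degree at most $\lceil M(M+1)/4\rceil$, or $\lceil M/2\rceil$ if the criterion is concave, whatever the correlations. It follows that Koyak's question is decidable for scalar variables and semialgebraic criteria with rational coefficients, and that a sieve of fixed dimension is consistent under a nonsingular normal copula.

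*AMS subject classifications.* Primary 62H20; secondary 62H25, 62G05.

*Key words and phrases.* ACE, optimal transformations, maximal correlation, Hermite polynomials, method of sieves.

**1. Introduction.** Two jointly normal variables cannot be made more highly correlated, in absolute value, by transforming them. This theorem of Gebelein (1941) reduces an optimization over two function spaces to a choice of sign. We obtain a reduction of this kind for any number of normal variables and any criterion based on their correlations. Linear functions no longer suffice, but polynomials do, and their degree can be bounded in terms of the number of variables alone.

1.1. *ACE-type problems.* Koyak (1990) placed the ACE regression of Breiman and Friedman (1985) and related methods of nonlinear multivariate analysis [see Gifi (1990)] in a common framework. Let $\mathbf X=(X_1,\ldots,X_M)$, with $M\ge2$. A *transformation* is a vector $\phi=(\phi_1(X_1),\ldots,\phi_M(X_M))'$ of centered, square-integrable real functions. Write $U(\phi)=E[\phi\phi']$. Let $\Phi$ be the class of transformations whose coordinates have unit variance, and let $U(\Phi)$ be the set of their correlation matrices.

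An *ACE-type problem* is the minimization of $T(U(\phi))$ over $\Phi$, where

$$
T(U)=\min_{A\in\mathbf A(U)}\operatorname{trace}A'UA \tag{1.1}
$$

and $\mathbf A(U)$ is a compact set of nonzero matrices that varies continuously with the positive-definite matrix $U$. The minimizers are the *optimal transformations*, and they form the set $\Phi^*$.

We assume only that $T$ is continuous on the positive-definite correlation matrices. Every positive continuous function arises in (1.1), from the single column $(T(U)^{1/2},0,\ldots,0)'$. When $\mathbf A$ does not depend on $U$, as in principal components, $T$ is also concave.

1.2. *The normal case.* Koyak proved that sieve estimates of $\Phi^*$ are consistent, under an assumption on minimizing sequences which ensures that $\Phi^*$ is not empty. He also asked whether the identity, suitably scaled, is optimal for a given problem when $\mathbf X$ is normal. He observed that this cannot hold throughout the class, and set the matter aside. The question is a basic one, since normal data are the benchmark for a method meant to linearize.

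Affirmative answers are known for particular criteria. They include the first canonical correlation and regression [Kolmogorov's problem; see Lancaster (1969)], principal components [Koyak (1987); see also Feizi and Tse (2017)] and extreme eigenvalues [Guo and Zhang (2022)]. Feizi et al. (2017) give sufficient conditions for a sum of correlations over the edges of a graph. De Leeuw (1988) shows that the identity is a stationary point for every smooth criterion.

The answer can be negative in a classical problem. Let $Y_1,Y_2,Z_1,Z_2$ be standard normal with all correlations equal to $1/2$, and take two canonical coordinates between the $Y$'s and the $Z$'s. Then $T$ is 4 minus twice the sum of the canonical correlations. For linear transformations these are $2/3$ and 0. After $Y_2$ and $Z_2$ are squared they are $1/2$ and $1/4$, which is better.

Our main result, Theorem 2.1, limits how far from linear one ever has to go. Reproducing $L$ covariance functionals that control the total variance, while not increasing another, requires degree at most $\lceil L/2\rceil$. The theorems of Gebelein and Kolmogorov are instances of $L=2$. Theorem 2.2 shows that the bound is exact for every $L$.

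The familiar reductions give less. Truncation of the Hermite series is only approximate, and its error bound deteriorates as correlations approach 1. Carathéodory's theorem limits the number of Hermite terms but not their degrees.

Section 3 applies the result to the existence and form of optimal transformations, to Koyak's question and to estimation.

1.3. *Mathematical framework.* Except where stated otherwise, $X_1,\ldots,X_M$ are jointly normal and nonconstant. Each may be a vector of any finite dimension. In Section 2 their joint covariance may be singular, so a variable may be repeated and given several transformations.

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the $\mathbf L^2$ norm and inner product, so that $\|\phi\|^2=\operatorname{trace}U(\phi)$. A transformation has *degree at most* $d$ if each $\phi_j$ is a polynomial in $X_j$ of total degree at most $d$. The elements of $\Phi$ with this property form a compact set $\Phi_d$.

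We use the following standard facts [Janson (1997), Chapters 2–4]. Let $h_k$ be the Hermite polynomial of degree $k$, normalized to unit variance. For jointly normal standard variables $Y,Y'$ with correlation $r$,

$$
E[h_k(Y)\mid Y']=r^kh_k(Y'). \tag{1.2}
$$

Represent $\mathbf X$ as an affine function of a standard normal vector $\mathbf Z$. The $k$th *chaos* is the space of polynomials in $\mathbf Z$ of degree at most $k$ that are orthogonal to all polynomials of degree less than $k$. Let $\mathbf V_k$ be the finite-dimensional space of transformations whose coordinates lie in the $k$th chaos. Every transformation has an expansion

$$
\phi=\sum_{k\ge1}\phi^{(k)},\qquad \phi^{(k)}\in\mathbf V_k,\qquad U(\phi)=\sum_{k\ge1}U(\phi^{(k)}). \tag{1.3}
$$

If $\rho_{ij}$ is the largest canonical correlation between $X_i$ and $X_j$, then

$$
|\langle\theta_i,\theta_j\rangle|\le\rho_{ij}^k\|\theta_i\|\|\theta_j\|,\qquad\theta\in\mathbf V_k. \tag{1.4}
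$$

Equality holds when $h_k$ is applied to the first pair of canonical variates.

**2. Reduction of degree.** The property of the normal law that we need is that a covariance inequality valid in one chaos is valid in all higher ones. We say that $\theta$ is *supported on* $\mathcal I\subset\{1,\ldots,M\}$ if $\theta_j=0$ for $j\notin\mathcal I$.

LEMMA 2.1. *Let $S$ be a symmetric matrix and $k\ge1$. If $\operatorname{trace}SU(\theta)\ge0$ for all $\theta\in\mathbf V_k$ supported on $\mathcal I$, then the same is true with $\mathbf V_l$ in place of $\mathbf V_k$, for every $l>k$.*

PROOF. Let $\theta\in\mathbf V_{k+1}$ be supported on $\mathcal I$. A partial derivative $\partial_\nu=\partial/\partial Z_\nu$ takes polynomials in $X_j$ to polynomials in $X_j$, and lowers the order of the chaos by one. Hence $\partial_\nu\theta$ belongs to $\mathbf V_k$ and is supported on $\mathcal I$. The $(k+1)$th chaos is the eigenspace of $z\cdot\nabla-\Delta$ for the eigenvalue $k+1$, so integration by parts gives

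$$
(k+1)U(\theta)=\sum_\nu U(\partial_\nu\theta).
$$

Multiply by $S$, take traces and use induction. □

Let $W_0,W_1,\ldots,W_L$ be symmetric $M\times M$ matrices. Put $q_a(\phi)=\operatorname{trace}W_aU(\phi)$ and $\mathbf q=(q_1,\ldots,q_L)'$. Let $\tau$ be the least positive integer, if there is one, for which

$$
\sum_{j\ne i}\rho_{ij}^{\tau}\le1,\qquad i=1,\ldots,M, \tag{2.1}
$$

and otherwise put $\tau=\infty$. Let $L_2$ be the maximum, over pairs $i\ne j$, of the number of matrices among $W_1,\ldots,W_L$ that have a nonzero entry in row $i$ or row $j$.

THEOREM 2.1. *Let $X_1,\ldots,X_M$ be jointly normal, and suppose that some linear combination of $W_1,\ldots,W_L$ is positive definite. For every transformation $\phi$ there is a transformation $\psi$ of degree at most*

$$
d=\min\{\lceil L/2\rceil,\ L_2+\tau\}
$$

*such that*

$$
\mathbf q(\psi)=\mathbf q(\phi),\qquad q_0(\psi)\le q_0(\phi). \tag{2.2}
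$$

PROOF. The hypothesis gives a constant $c>0$ with $|\mathbf q(\chi)|\ge c\|\chi\|^2$ for all transformations $\chi$. If the theorem holds for the partial sums of (1.3), the resulting polynomials form a bounded sequence in a finite-dimensional space, and any limit point satisfies (2.2). We may therefore assume that $\phi$ lies in $\mathbf P=\mathbf V_1\oplus\cdots\oplus\mathbf V_n$ for some $n$.

For $0<\eta\le1$, consider on $\mathbf P$ the function

$$
J(\chi)=q_0(\chi)+\frac1{2\eta}|\mathbf q(\chi)-\mathbf q(\phi)|^2+\eta\sum_{k=1}^nk\|\chi^{(k)}\|^2 .
$$

The middle term grows like $\|\chi\|^4$, so $J$ attains its minimum. This minimum is at most $J(\phi)=q_0(\phi)+O(\eta)$. Consequently the minimizers are bounded uniformly in $\eta$, and each of their limit points as $\eta\to0$ satisfies (2.2). It remains to show that, for fixed $\eta$, some minimizer has degree at most $d$.

Choose a minimizer $\psi$ with the fewest nonzero components $\psi^{(k)}$. We may assume $\psi\ne0$. Let $D$ be the largest index with $\psi^{(D)}\neq0$. Define

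$$
S=W_0+\frac1\eta\sum_{a=1}^L\{q_a(\psi)-q_a(\phi)\}W_a,\qquad
Q(\chi)=\sum_{k=1}^n\operatorname{trace}(S+\eta kI)U(\chi^{(k)}).
$$

The spaces $\mathbf V_k$ are mutually orthogonal for the quadratic form $Q$. Expanding the square in $J$ gives

$$
J(\chi)-J(\psi)=Q(\chi)-Q(\psi)+\frac1{2\eta}|\mathbf q(\chi)-\mathbf q(\psi)|^2. \tag{2.3}
$$

Let $\Lambda:\mathbf P\to\mathbf R^L$ be the derivative of $\mathbf q$ at $\psi$, so that $(\Lambda\theta)_a=2E[\psi'W_a\theta]$. Put $\chi=\psi+t\theta$ in (2.3). The terms of first and second order in $t$ show that

(a) $\psi$, and hence each $\psi^{(k)}$, lies in the kernel of $Q$;

(b) $Q(\theta)\ge0$ whenever $\Lambda\theta=0$.

The choice of $\psi$ also implies that

(c) the vectors $\Lambda\psi^{(k)}=2\mathbf q(\psi^{(k)})$ with $\psi^{(k)}\ne0$ are linearly independent.

Indeed, a nontrivial relation $\sum\gamma_k\mathbf q(\psi^{(k)})=0$ can be scaled so that $\max\gamma_k=1$. Then $\chi=\sum(1-\gamma_k)^{1/2}\psi^{(k)}$ has $\mathbf q(\chi)=\mathbf q(\psi)$, and $Q(\chi)=Q(\psi)=0$ by (a). By (2.3), $\chi$ is a minimizer with fewer nonzero components.

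Lemma 2.1, applied to $S+\eta kI$, gives for $k<l\le n$

$$
Q\ge0\text{ on }\mathbf V_k\quad\Longrightarrow\quad Q(\theta)\ge\eta(l-k)\|\theta\|^2\text{ on }\mathbf V_l. \tag{2.4}
$$

This remains true when both spaces are restricted to a given support.

Since $Q(\psi^{(D)})=0$, it follows from (2.4) that for every $k<D$ there is $\theta^{(k)}\in\mathbf V_k$ with $Q(\theta^{(k)})<0$. Moreover $\psi^{(k)}\ne0$, for otherwise $\Lambda\theta^{(k)}=0$, contrary to (b). Suppose now that $\Lambda\theta=0$ for

$$
\theta=\sum_{k\le D}\alpha_k\psi^{(k)}+\sum_{k<D}\beta_k\theta^{(k)}.
$$

By (a) and (b), $0\le Q(\theta)=\sum\beta_k^2Q(\theta^{(k)})$, so every $\beta_k$ vanishes. By (c), so does every $\alpha_k$. We have found $2D-1$ linearly independent vectors in $\mathbf R^L$. Hence $D\le\lceil L/2\rceil$.

For the other bound, suppose that $D>L_2+\tau$, and put $l=L_2+1$. Fix $i\ne j$. On transformations supported on $\{i,j\}$, the map $\Lambda$ has rank at most $L_2$. If $Q$ were negative at such an element of $\mathbf V_l$, then by (2.4) it would be negative at such an element of each of $\mathbf V_1,\ldots,\mathbf V_l$. These elements would span an $l$-dimensional space on which $Q$ is negative definite. That space meets the kernel of $\Lambda$ nontrivially, contrary to (b).

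Thus $Q\ge0$ on the elements of $\mathbf V_l$ supported on $\{i,j\}$. Writing $\tilde S=S+\eta lI$ and using the case of equality in (1.4), we obtain

$$
\tilde S_{ii}\ge0,\qquad|\tilde S_{ij}|\rho_{ij}^l\le(\tilde S_{ii}\tilde S_{jj})^{1/2}.
$$

Put $t_i=\tilde S_{ii}^{1/2}\|\psi_i^{(D)}\|$. Since $D-l\ge\tau$, (1.4) and (2.1) give

$$
\operatorname{trace}\tilde SU(\psi^{(D)})\ge\sum_it_i^2-\sum_{i\ne j}\rho_{ij}^\tau t_it_j\ge0.
$$

Hence $Q(\psi^{(D)})\ge\eta(D-l)\|\psi^{(D)}\|^2>0$, which contradicts (a). □

The proof charges two constraints for each degree after the first. The next result, proved in the Appendix, shows that two are all that is needed.

THEOREM 2.2. *For every $d\ge2$ there are scalar variables with a nonsingular normal distribution, matrices $W_0,\ldots,W_{2d-1}$ with $W_{2d-1}$ positive definite, and a transformation $\phi$, for which no $\psi$ of degree less than $d$ satisfies* (2.2). *Thus $\lceil L/2\rceil$ cannot be lowered for any $L$.*

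REMARK. It matters that each variable has its own transformation. Let $X_1,X_2,X_3$ be standard normal, with $X_1$ having correlations $r$ and $r^2$ with the other two, where $0<r<1$. Apply the same function $\sum a_kh_k$, of unit variance, to all three. These correlations become $\sum a_k^2r^k$ and $\sum a_k^2r^{2k}$. By the case of equality in Jensen's inequality, the values $r^m$ and $r^{2m}$ are obtained only from $\pm h_m$. No bound on the degree is then possible.

**3. Optimal transformations.** In this section the joint covariance matrix of $\mathbf X$ is nonsingular. The law of $\mathbf X$ is then equivalent to the product of its marginals, so $U(\phi)$ is positive definite for every $\phi\in\Phi$.

3.1. *Existence and degree.* The first bounds in each part of the following theorem depend on neither the correlations nor the dimensions of the $X_j$.

THEOREM 3.1. *Let $\mathbf X$ be nonsingular normal.*

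(i) *$U(\Phi)=U(\Phi_d)$ for*

$$
d=\min\{\lceil M(M+1)/4\rceil,\ 2M-1+\tau\}.
$$

*In particular, $U(\Phi)$ is compact, and every ACE-type problem has an optimal transformation in $\Phi_d$.*

(ii) *If $T$ is concave, there is an optimal transformation of degree at most $\min\{\lceil M/2\rceil,\ 2+\tau\}$.*

PROOF. For (i), take $W_0=0$ and let $q_1,\ldots,q_L$ be the entries of $U$ on and above the diagonal. Then $L=M(M+1)/2$ and $L_2=2M-1$.

For (ii), take $\phi\in\Phi^*$ and a supergradient $W_0$ of $T$ at $U(\phi)$. This is a symmetric matrix with

$$
T(U)\le T(U(\phi))+\operatorname{trace}W_0\{U-U(\phi)\} \tag{3.1}
$$

for all positive-definite correlation matrices $U$. Let $q_1,\ldots,q_M$ be the variances, so that $L=M$ and $L_2=2$. The transformation given by Theorem 2.1 lies in $\Phi$, and it is optimal by (3.1). □

If all $\rho_{ij}\le r$, where $0<r<1$, then $\tau\le\lceil\log M/\log(1/r)\rceil$. For fixed $r$, the degree is thus $O(M)$ for an arbitrary criterion and $O(\log M)$ for a concave one. If $\sum_{j\ne i}\rho_{ij}^2\le1$ for every $i$, quartics suffice for all concave criteria, however many variables there are.

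For concave criteria, a similar conclusion applies to every optimal transformation, and even to local optima.

THEOREM 3.2. *Let the $X_j$ be scalar and jointly normal, with nonsingular correlation matrix $R$, and let $T$ be concave. Let $\phi$ be a local minimizer of $T(U(\phi))$ on $\Phi$, and let $W$ be a supergradient of $T$ at $U(\phi)$. If $W_{ij}R_{ij}\ne0$ for some $i\ne j$, then $\phi_j$ is a polynomial of degree at most $M$.*

PROOF. Standardize the $X_j$ and write $\phi_j=\sum_ka_{jk}h_k(X_j)$. By (3.1), $\phi$ is a local minimizer of $\operatorname{trace}WU(\phi)$ on $\Phi$, which is a product of spheres. The Lagrange conditions give a matrix $S$, differing from $W$ only on the diagonal, with two properties. The form $Q(\theta)=\operatorname{trace}SU(\theta)$ has $\phi$ in its kernel. It is also nonnegative on the kernel of the map $\Lambda\theta=(\langle\phi_i,\theta_i\rangle)_{i\le M}$.

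If there were $\theta^{(k)}\in\mathbf V_k$ with $Q(\theta^{(k)})<0$ for each $k\le M$, then $\Lambda\phi,\Lambda\theta^{(1)},\ldots,\Lambda\theta^{(M)}$ would be linearly independent in $\mathbf R^M$, as in the proof of Theorem 2.1. So $Q\ge0$ on $\mathbf V_M$, by Lemma 2.1.

By (1.2), the matrix of $Q$ on $\mathbf V_k$ is $S_k=(S_{ij}R_{ij}^k)$. It is positive semidefinite for all $k\ge M$, and the hypothesis on $j$ forces $S_{jj}>0$. Since $S_{k+1}$ is the entrywise product of $S_k$ and $R$, Schur's product theorem shows that $S_{k+1}-\lambda_{\min}(R)\operatorname{diag}(S)$ is positive semidefinite for $k\ge M$. The vector $(a_{i,k+1})_{i\le M}$ lies in the kernel of $S_{k+1}$, so $a_{j,k+1}=0$. □

The following lower bounds are proved in the Appendix.

THEOREM 3.3. (i) *Let $d\ge2$. There is a nonsingular normal distribution of $M=5d-3$ vector-valued variables, and a criterion* (1.1) *with a single fixed matrix $A$, for which no optimal transformation has degree less than $d$. The same holds with $M=d(d+1)/2$ scalar variables.*

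(ii) *For every $M$, there is a nonsingular normal distribution of $M$ scalar variables and an ACE-type problem for which no optimal transformation has degree less than $M$.*

(iii) *For scalar normal variables with no zero correlations, $U(\Phi_d)=U(\Phi)$ requires $d\ge(M+1)/2$.*

Thus $\lceil M/2\rceil$ has the right order for concave criteria when vector-valued variables are allowed. The bound $2M-1+\tau$ has the right order for scalar variables with no zero correlations whenever $\tau=O(M)$. The bound $\lceil M(M+1)/4\rceil$ is exact for $M=2$ and 3.

3.2. *Optimality of linear transformations.* For scalar variables, the linear elements of $\Phi$ are the standardized identity and its changes of sign. Because Theorem 3.1 is exact and uniform in the correlations, Koyak's question becomes a finite algebraic one.

COROLLARY 3.1a. *Let the $X_j$ be scalar and jointly normal, with nonsingular correlation matrix $R$, and let $d=\lceil M(M+1)/4\rceil$.*

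(i) *A matrix $U$ with unit diagonal belongs to $U(\Phi)$ if and only if there are real numbers $a_{jk}$ such that*

$$
U_{ij}=\sum_{k=1}^da_{ik}a_{jk}R_{ij}^k,\qquad i,j=1,\ldots,M. \tag{3.2}
$$

(ii) *Suppose that the graph of $T$ is given as a Boolean combination of polynomial inequalities with rational coefficients. Then the set of $R$ for which a linear transformation is optimal has a description of the same kind, which can be computed. In particular, one can decide whether a linear transformation is optimal for every nonsingular $R$.*

(iii) *If $T$ is concave and $M\le4$, a linear transformation is optimal if and only if no transformation of degree at most two does better.*

PROOF. Parts (i) and (iii) follow from Theorem 3.1 and (1.2). A linear transformation is optimal exactly when there is a diagonal matrix $\Sigma$ of signs with $T(\Sigma R\Sigma)\le T(U)$ for all $U$ of the form (3.2) having unit diagonal. This is a first-order formula in finitely many real variables, so quantifier elimination [Tarski (1951)] gives (ii). □

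We make no claim that this procedure is efficient.

3.3. *A sieve of fixed dimension.* Now let the $X_j$ be scalar with unknown continuous distribution functions $F_j$. Let $F_0$ be the standard normal distribution function. Assume that the variables $Y_j=F_0^{-1}(F_j(X_j))$ have a nonsingular normal joint distribution. Transformations of $X_j$ and of $Y_j$ are then the same random variables.

From a sample of size $N$, with empirical marginals $\hat F_j$, form the normal scores

$$
\hat Y_j(x)=F_0^{-1}\big(\max\{1,N\hat F_j(x)\}/(N+1)\big).
$$

Fix $d=\lceil M(M+1)/4\rceil$, or $d=\lceil M/2\rceil$ if $T$ is concave. Consider transformations whose $j$th coordinate is a polynomial in $\hat Y_j$ of degree at most $d$, with sample mean 0 and sample variance 1. Let $\hat\phi^{(N)}$ minimize $T$, evaluated at the sample correlation matrix, over this class. Denote the minimum by $\hat T_N$ and the population minimum over $\Phi$ by $T^*$.

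COROLLARY 3.1b. *In this model, for every continuous $T$, with probability 1,*

$$
\hat T_N\to T^*\qquad\text{and}\qquad\inf_{\phi\in\Phi^*}\|\hat\phi^{(N)}-\phi\|\to0 .
$$

*If $T$ is locally Lipschitz, then $\hat T_N-T^*=O_P(N^{-1/2})$.*

The proof is in the Appendix. No growth rate has to be chosen, and no assumption on minimizing sequences is needed.

**4. Discussion.** When all the $X_j$ are the same scalar variable, degree corresponds to the rank of $U$. The rank reduction theorem of Barvinok (1995) and Pataki (1998) then gives a bound of order $L^{1/2}$. That argument recombines the components $\psi^{(k)}$ linearly, which is not available when different chaoses have different covariance structures. Theorem 2.2 shows that the order does change.

Our use of second-order conditions is in the spirit of Burer and Monteiro (2003), and step (c) is Carathéodory's argument. The scalar example in Theorem 3.3(i) is the standard construction of an extreme correlation matrix of high rank. Lemma 2.1 is a form of the Schur product argument behind the known results on eigenvalues. What gives the degree bound is that it forces a negative direction in every chaos below the highest one in use.

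Reductions to polynomials in Gaussian space also appear in De, Mossel and Neeman (2018) and Ghazi, Kamath and Raghavendra (2018). Those reductions are approximate, with degrees that depend on the accuracy and the correlation. They handle functions with restricted ranges, which ours does not.

The bound $\lceil L/2\rceil$ uses only the decomposition (1.3) into uncorrelated finite-dimensional pieces and Lemma 2.1. It therefore holds, for example, when the $X_j$ are overlapping sums of independent Poisson variables. The Charlier polynomials of degree $k$ then have correlations $R_{ij}^k$, and different degrees are uncorrelated.

We have not determined the least degree that attains all of $U(\Phi)$ for every $M$-variate normal law. It lies between $M$ and $\lceil M(M+1)/4\rceil$. For concave criteria and scalar variables, our bounds are of orders $M^{1/2}$ and $M$.

## APPENDIX

The examples below are first constructed with a singular joint distribution in which each $X_j$ separately has a nonsingular covariance matrix. They are then made nonsingular by the following observation.

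Add $\sigma$ times an independent standard normal vector to each $X_j$. Identify a centered polynomial of degree at most $d$ with its nonconstant coefficients. Then $U$ is jointly continuous in $\sigma$ and the coefficients. A bound on the variances bounds the coefficients, uniformly for $0\le\sigma\le1$. This has two consequences.

First, for a fixed polynomial $\phi$, solutions of (2.2) of degree less than $d$ along a sequence $\sigma\to0$ have a limit point that solves (2.2) at $\sigma=0$. Second, the minimum over $\Phi_d$ of a function continuous on all correlation matrices is continuous in $\sigma$. It is therefore enough to treat $\sigma=0$.

PROOF OF THEOREM 2.2. Fix $d\ge2$ and $s=1/2$. The letter $c$ denotes positive constants that depend only on $d$. Let $Y$, $\tilde Y$, $\xi_j$ and $\xi_j'$, for $1\le j<d$, be independent standard normal variables. Put $\xi=(\xi_1,\ldots,\xi_{d-1})$. The variables to be transformed are $Y$ and, for $1\le j<d$,

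$$
P_j=sY+(1-s^2)^{1/2}\xi_j,\qquad P_j'=s^{1/2}P_j+(1-s)^{1/2}\xi_j',\qquad B_j=(Y+j\tilde Y,\ \xi).
$$

Denote their transformations by $u(Y)$, $x_j(P_j)$, $v_j(P_j')$ and $g_j(B_j)$. The vectors $B_j$ will be replaced by scalars at the end. Define

$$
g_0=u-\sum_{j<d}x_j,\qquad y=E[g_0\mid Y],\qquad\Delta_m=\sum_{i=0}^m(-1)^i\binom mi g_i\quad(1\le m<d),
$$

and expand $y=\sum_ly_lh_l(Y)$ and $x_j=\sum_lx_{jl}h_l(P_j)$.

Let $0<\delta<1$. The $2d-1$ constraint functionals are

$$
\|x_j\|^2,\qquad H_j=\langle g_0,x_j\rangle+(1-s^{2j})\|x_j\|^2\qquad(1\le j<d)
$$

and

$$
q_{2d-1}=\operatorname{trace}U+\sum_{m<d}\delta^{-2(m+1)}\|\Delta_m\|^2 .
$$

The objective is

$$
q_0=\sum_{j<d}\Big\{(1+s^{2j})\|x_j\|^2+2s^j\big(\|v_j\|^2-2\langle v_j,x_j\rangle\big)\Big\}-\|g_0\|^2 .
$$

All are linear in $U$, and the matrix of $q_{2d-1}$ is positive definite.

The residuals $x_j-E[x_j\mid Y]$ are orthogonal to one another and to all functions of $Y$. By (1.2), their squared norms are $\sum_l(1-s^{2l})x_{jl}^2$. Since $g_0$ equals $y$ minus the sum of these residuals,

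$$
H_j=\sum_ls^ly_lx_{jl}+\sum_l(s^{2l}-s^{2j})x_{jl}^2. \tag{A.1.1}
$$

Also $\|v_j\|^2-2\langle v_j,x_j\rangle\ge-\sum_ls^lx_{jl}^2$, with equality when $v_j=E[x_j\mid P_j']$. Hence

$$
q_0\ge\sum_{j<d}\sum_l(s^l-s^j)^2x_{jl}^2-\|y\|^2, \tag{A.1.2}
$$

with equality for that choice of the $v_j$.

We now define $\phi$. Take

$$
x_j=\delta^jh_j(P_j),\qquad v_j=E[x_j\mid P_j'],\qquad u=\sum_{j<d}\delta^js^jh_j(Y)+\delta^dh_d(Y).
$$

Then $g_0=G(Y,\xi)$, where

$$
G=\sum_{j\le d}\delta^jG_j,\qquad G_j=s^jh_j(Y)-h_j(P_j)\quad(j<d),\qquad G_d=h_d(Y).
$$

For $1\le i<d$, let $g_i$ be $G(Y+i\tilde Y,\xi)$ minus its mean.

For $j<d$, the leading terms in $Y$ cancel, so $G_j$ has degree at most $j-1$ in its first argument. The $m$th difference $\Delta_m$ therefore removes $G_1,\ldots,G_m$, and $\|\Delta_m\|\le c\delta^{m+1}$. Since $y=\delta^dh_d(Y)$, the values at $\phi$ are

$$
\|x_j\|=\delta^j,\qquad H_j=0,\qquad q_{2d-1}\le c,\qquad q_0=-\delta^{2d}<0. \tag{A.1.3}
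$$

Now consider a transformation $\psi$ of degree less than $d$ with the same constraint values and with $q_0<0$. We use the same letters for its coordinates, and derive a contradiction for small $\delta$.

Fix $1\le m<d$. Apply $h_m$ to the standardized variables $Y+i\tilde Y$, for $i=0,\ldots,m$. The resulting $m+1$ polynomials are linearly independent, because their leading forms are proportional to $(Y+i\tilde Y)^m$. So there is $\pi_m$ in the $m$th chaos of $(Y,\tilde Y)$, not depending on $\delta$, that has inner product 1 with $h_m(Y)$ and is orthogonal to the other $m$ polynomials.

For $1\le i\le m$, the conditional expectation $E[g_i\mid Y,\tilde Y]$ is a function of $Y+i\tilde Y$, so $\langle\pi_m,g_i\rangle=0$. Also $\langle\pi_m,g_0\rangle=y_m$. Thus $y_m=\langle\pi_m,\Delta_m\rangle$, and the bound on $q_{2d-1}$ gives

$$
|y_m|\le c\delta^{m+1}. \tag{A.1.4}
$$

Put $e_j^2=\sum_{l\ne j}x_{jl}^2$. Since $q_0<0$, (A.1.2) shows that $\|y\|>0$ and $e_j\le c\|y\|$. From $H_j=0$ and (A.1.1),

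$$
s^j|y_jx_{jj}|\le\|y\|e_j+e_j^2\le c\|y\|^2 .
$$

As $\delta^j=\|x_j\|\le|x_{jj}|+e_j$, it follows that

$$
|y_j|\delta^j\le c\|y\|^2. \tag{A.1.5}
$$

Multiplying (A.1.4) and (A.1.5) gives $y_j^2\le c\delta\|y\|^2$ for every $j<d$. But $y$ has degree less than $d$, so summation gives $\|y\|^2\le c\delta\|y\|^2$. This is impossible when $\delta$ is small.

It remains to pass to scalar variables. Every polynomial is a linear combination of powers of linear forms. Choose finitely many nonzero linear forms in $B_i$, not depending on $\delta$, whose powers of order at most $d$ span all polynomials in $B_i$ of degree at most $d$. Replace $B_i$ by these scalar variables, and let $g_i$ denote the sum of their transformations.

Decomposing each $G_j$ separately, we can still realize $\phi$ with $\operatorname{trace}U\le c$, so (A.1.3) holds. The argument for $\psi$ used only that $g_i$ is a function of $B_i$, and it is unchanged.

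This proves the theorem for $L=2d-1$. For $L=2d$, repeat a constraint. For $L\le2$, a nonzero $\phi$ cannot be matched by $\psi=0$. □

PROOF OF THEOREM 3.3. (i) Use the preceding construction with the vectors $B_j$ and a fixed small $\delta$. It has $3d-2$ variables. Add $2d-1$ copies of the whole vector $(Y,\tilde Y,\xi)$, one for each of the linear combinations

$$
g_0,\qquad g_0+x_j\quad(1\le j<d),\qquad\Delta_m\quad(1\le m<d).
$$

Call these combinations $w_a$, and denote the transformations of the new variables by $z_a$. Extend $\phi$ by $z_a=w_a$. All $5d-3$ coordinates of $\phi$ have positive variance; for the $w_a$ this follows from their terms of degree $d$. Consider the minimization of

$$
q_0+\lambda\sum_a\|z_a-w_a\|^2 \tag{A.2.1}
$$

with every variance fixed at its value for $\phi$. At $\phi$ the criterion equals $-\delta^{2d}$.

Suppose that transformations of degree less than $d$ did as well for a sequence $\lambda\to\infty$. A limit point would have $z_a=w_a$ for all $a$ and $q_0\le-\delta^{2d}$. The prescribed variances would then determine all $2d-1$ constraint values in the preceding proof, and we showed there that this is impossible. So for large $\lambda$, the minimum over degree less than $d$ exceeds the value at $\phi$.

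Rescale to unit variances, and add a multiple of the constant $\operatorname{trace}U$ to make the matrix of (A.2.1) positive definite. Writing that matrix as $AA'$ gives the required problem.

For the scalar statement, take $d(d+1)/2$ copies of $Y$, indexed by the integers $a\le d$ and the pairs $a<b\le d$. Use the criterion

$$
\sum_{a<b}\|\sqrt2\,\phi_{ab}-\phi_a-\phi_b\|^2 .
$$

It vanishes on $\Phi$ only if $\phi_1,\ldots,\phi_d$ are orthonormal, and it does vanish for $\phi_a=h_a$ and $\phi_{ab}=(h_a+h_b)/\sqrt2$. The centered polynomials of degree less than $d$ form a space of dimension $d-1$, so the minimum over $\Phi_{d-1}$ is positive.

(ii) Take $M$ copies of $Y$ and $T(U)=1+\sum_{i\ne j}U_{ij}^2$. The choice $\phi_j=h_j$ gives $T=1$. On $\Phi_{M-1}$ the matrix $U$ is singular, so the minimum there exceeds 1.

(iii) Give each pair $i<j$ its own Hermite degree, used only by $\phi_i$ and $\phi_j$. Give each variable one further degree of its own, used to bring its variance to 1. By (1.2), every correlation matrix near $I$ is attained in this way. Hence $U(\Phi)$ has nonempty interior in a space of dimension $M(M-1)/2$. On the other hand, $U(\Phi_d)$ is a smooth image of a manifold of dimension $M(d-1)$. Equality of the two sets requires $d-1\ge(M-1)/2$. □

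PROOF OF COROLLARY 3.1b. Let $\Gamma$ be the covariance matrix of the $Md$ variables $h_k(Y_j)$, and let $\hat\Gamma$ be the sample covariance matrix of the $h_k(\hat Y_j)$.

By the Dvoretzky–Kiefer–Wolfowitz inequality and the Borel–Cantelli lemma, almost surely $\sup|\hat F_j-F_j|\le N^{-1/3}$ for all large $N$. Put $p=F_j(x)$ and $\hat p=F_0(\hat Y_j(x))$. If $p\ge2N^{-1/3}$, then $\hat p\ge p/4$. Otherwise $\hat p\ge1/(2N)\ge p^3/16$. In both cases $\hat p\ge p^3/16$, and similarly $1-\hat p\ge(1-p)^3/16$. It follows that $|\hat Y_j|\le c(1+|Y_j|)$ for an absolute constant $c$.

Also $\hat Y_j\to Y_j$ uniformly on sets where $Y_j$ is bounded. Dominated convergence and the strong law now show that, almost surely, $h_k(\hat Y_j)\to h_k(Y_j)$ in $\mathbf L^2$, the sample means of the $h_k(\hat Y_j)$ tend to 0 and $\hat\Gamma\to\Gamma$.

The diagonal blocks $\Gamma_{jj}$ are identity matrices. For large $N$, parametrize the $j$th coordinate of the sieve by the Hermite coefficient vector $\hat\Gamma_{jj}^{-1/2}a_j$, with $a_j$ a unit vector in $\mathbf R^d$. The same vectors $a=(a_1,\ldots,a_M)$ parametrize $\Phi_d$. The sample and population correlation matrices then satisfy

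$$
\sup_a|\hat U(a)-U(a)|=O(|\hat\Gamma-\Gamma|). \tag{A.3.1}
$$

The matrices $U(a)$ form a compact set of positive-definite matrices, so $T(\hat U(a))\to T(U(a))$ uniformly. By Theorem 3.1, $\min_aT(U(a))=T^*$. Hence $\hat T_N\to T^*$, and every limit point of the minimizing coefficients defines an element of $\Phi^*$. This proves both almost sure statements.

For the rate we use the following consequence of Theorem 2.1 of Ruymgaart, Shorack and van Zwet (1972). Let $J_1,J_2$ be continuously differentiable on $(0,1)$, with $|J_i|\le c\{p(1-p)\}^{-1/8}$ and $|J_i'|\le c\{p(1-p)\}^{-9/8}$. For a sample from a bivariate law with continuous marginals, evaluate $J_1$ and $J_2$ at the two ranks divided by $N+1$. The average of the products is within $O_P(N^{-1/2})$ of its population value.

The functions $h_k\circ F_0^{-1}$ satisfy these conditions, as do their products and the constant function. Thus $\hat\Gamma-\Gamma=O_P(N^{-1/2})$, and (A.3.1) gives the last assertion. □
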